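# Lower Bounds on Globally Consistent Encodings of Constraint Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how large a constraint network must become before local consistency can guarantee its global consistency. The network may be replaced by any encoding, with any number of new variables, provided that each original variable can be read from one new variable. For a family of Boolean parity networks with $n$ variables and bounded degree, we prove that a binary, tree convex, strongly path consistent encoding needs a domain of size $2^{\Omega(n)}$. So does an encoding that satisfies the weak tightness theorem of Zhang and Yap at a fixed level. The same networks have globally consistent binary encodings with domain size $2^{O(\sqrt n\log n)}$. This is nearly optimal: every globally consistent binary encoding needs domain size $2^{\Omega(\sqrt n)}$, and every one of fixed arity $r$ needs $2^{\Omega(n^{1/r})}$. No complexity assumption is used. The bound for tree convex constraints comes from a structural theorem on the number of well separated clusters of solutions, which is tight up to a factor of 2 in the exponent.

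## 1. Introduction

A constraint network describes a set of solutions by relations on small groups of variables. It is *globally consistent* if every partial assignment that violates no constraint can be completed to a solution. Such a network can be solved without backtracking in any variable order, so it is a useful form into which to compile a problem.

Many theorems derive global consistency from local consistency and a property of the constraints. The property may be monotonicity (Montanari, 1974), small domains (Dechter, 1992), row convexity or tightness (van Beek & Dechter, 1995, 1997), or closure under a near-unanimity operation (Jeavons, Cohen, & Cooper, 1998). Zhang and Yap (2006) traced several of these theorems to facts about set intersection. They thereby obtained two more general conditions, *tree convexity* and *weak tightness*.

They also noted an obstacle. Enforcing the required consistency can raise the arity of the constraints, and a higher arity requires more consistency. One might hope to avoid this by remodelling the problem with auxiliary variables and richer domains. Both conditions invite the attempt, because neither limits the domain size. This suggests the following question.

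> How large must the domains of a reformulated network be before the tree convexity theorem or the weak tightness theorem applies to it? How much could any better theorem save?

Earlier work approaches this question from two directions. The first concerns representation. Without a consistency requirement, binary constraints and three-valued hidden variables can express every relation (Dechter, 1990). Minimal networks, in which every allowed tuple extends to a solution, remain NP-hard to solve (Gottlob, 2012). Unconditional size bounds are known for decompositions that preserve propagation (Bessiere, Katsirelos, Narodytska, & Walsh, 2009) and for decomposable negation normal forms (Bova, Capelli, Mengel, & Slivovsky, 2014). These concern different target languages. Indeed, the hard formulas of Bova et al. are monotone 2-CNFs, which are already tree convex and globally consistent.

The second direction concerns error-correcting codes defined by pairwise checks. Over a two-letter alphabet, such codes have a bounded number of words if their distance is linear (Ben-Sasson, Goldreich, & Sudan, 2003). Over large alphabets they can nearly meet the Singleton bound, as shown by Applebaum and Kachlon (2024), who also study the codes given by symmetric bivariate polynomials. Their work is the closest to ours. It bounds the rate of a code that is itself checked in pairs, whereas we bound the domain size of any globally consistent network that represents a given code. To our knowledge, no superpolynomial bound of this kind was known.

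We answer the question for a family of parity networks with $n$ Boolean variables. In the table, $d$ is the least possible domain size when each original variable is read from one new variable.

| Requirement on the encoding | Lower bound on $\log d$ | Upper bound on $\log d$ |
|---|---|---|
| Binary, tree convex, strongly path consistent | $\Omega(n)$ | $n$ |
| Weak tightness theorem at a fixed level | $\Omega(n)$ | $n$ |
| Binary, globally consistent | $\Omega(\sqrt n)$ | $O(\sqrt n\log n)$ |
| Fixed arity $r\ge3$, globally consistent | $\Omega(n^{1/r})$ | $O(\sqrt n\log n)$ |

In the first two rows, the exponent is within a constant factor of that obtained by listing all solutions. The third row shows that a better condition on binary networks could reduce the exponent to about its square root, and no further.

The idea behind the first row is as follows. We search for a solution by proposing the centre of a domain tree. If the proposal fails for every nearby solution, global consistency implies that many variables conflict with it. By tree convexity, each of these variables knows which branch of the tree holds the correct value. Every choice between distant solutions is therefore recorded in a large fraction of the variables, and their domains must be large enough to hold all the choices.

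Section 2 gives definitions. Section 3 develops the set intersection results, and Section 4 connects them to encodings. Tree convex and general binary networks are treated in Section 5, and tightness and higher arities in Section 6. Section 7 constructs the small encodings and assembles the results in the table. We conclude in Section 8.

## 2. Preliminaries

A *network* has finitely many variables, a finite domain $D_x$ for each variable $x$, and at most one constraint on each set of variables. That set is the *scope* of the constraint. The network has *arity at most $r$* if no scope has more than $r$ variables, and it is *binary* if this holds for $r=2$. It has *domain size $d$* if $|D_x|\le d$ for all $x$. We always take $r,d\ge2$. Logarithms are to base 2.

An instantiation of some variables is *consistent* if it satisfies the constraints whose scopes it covers. A *solution* is a consistent instantiation of all variables. A network is *strongly $k$-consistent* if each consistent instantiation of fewer than $k$ variables extends consistently to any further variable. The case $k=3$ is *strong path consistency*. A network is *globally consistent* if each consistent instantiation extends to a solution.

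Fix a constraint, a variable $x$ in its scope, and values for the rest of the scope. The values of $x$ that then satisfy the constraint form an *extension set*.

A network is *tree convex* if each $D_x$ carries a tree in which every nonempty extension set on $x$ is a subtree. We identify a subtree with its vertex set. Zhang and Yap use one tree on the union of the domains. Their condition implies ours, since the forest induced on $D_x$ can be completed to a tree.

For $m\ge1$, a constraint is *properly $m$-tight* if all its extension sets have at most $m$ elements. A network is *weakly $m$-tight at level $\ell$* if, for every set $Y$ of at least $\ell$ variables and every $x\notin Y$, some properly $m$-tight constraint has a scope that contains $x$ and lies in $Y\cup\{x\}$.

**Theorem 1 (Zhang & Yap, 2006, Theorems 1 and 2).** *A network of arity at most $r$ is globally consistent in each of the following cases.*

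1. *It is tree convex and strongly $(2r-1)$-consistent.*
2. *It is weakly $m$-tight at level $\ell$ and strongly $\ell$-consistent, where $\ell=(m+1)(r-1)+1$.*

We next say which reformulations are allowed.

**Definition 1.** Let $C$ be a nonempty set of $n$-tuples. An *encoding of $C$ of span $g$* is a network together with a map $\pi$ from its solutions onto $C$, such that each symbol $\pi(f)_i$ depends only on the values of $f$ on a fixed set $V_i$ of at most $g$ variables. An encoding of a network is an encoding of its solution set.

We do not limit the number of variables, the number of solutions that represent one tuple, or the time needed to build the encoding.

**Example 1.** Adding implied constraints or auxiliary variables gives an encoding of span 1. So does replacing groups of variables by single variables that range over tuples, as in the dual encoding and in tree clustering. Writing each value with $g$ binary digits gives span $g$.

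We call $C$ a *code of length $n$ and distance $\delta$*, where $0<\delta\le1$, if any two of its tuples differ in at least $\delta n$ positions.

## 3. Properties on Set Intersection

A collection of sets is *$r$-Helly* if every subcollection in which any $r$ or fewer members have a common element itself has a common element. We need results on three kinds of sets.

### 3.1 Subtrees

A nonempty intersection of subtrees of a tree is a subtree, because paths in a tree are unique. We also use the classical centroid of a tree.

**Lemma 1 (Centroid).** *Given a probability distribution on the vertices of a tree, there is a vertex $c$ whose removal leaves components of probability at most $1/2$ each.*

**Proof.** Start at any vertex. While its removal leaves a component of probability more than $1/2$, step into that component. No step is ever reversed, since the two sides of an edge cannot both have probability more than $1/2$. Hence the walk stops. $\Box$

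### 3.2 Partitions that Carry a Code

**Definition 2.** An *$(r,D)$-cover* of a code $C$ of length $n$ consists of a finite set $\Omega$, a map $\pi$ from $\Omega$ onto $C$, and partitions $\Pi_1,\dots,\Pi_n$ of $\Omega$ such that

- each $\Pi_i$ has at most $D$ blocks, all nonempty;
- the symbol $\pi(f)_i$ is constant on each block of $\Pi_i$;
- the collection of all blocks is $r$-Helly.

Throughout this subsection, $C$ has distance $\delta$ and an $(r,D)$-cover. Blocks of different partitions are counted separately, so there are at most $nD$ blocks.

Fix $f\in\Omega$. Let $F_i$ be its block in $\Pi_i$, and put $F_S=\bigcap_{i\in S}F_i$, with $F_\emptyset=\Omega$. A block of $\Pi_i$ is *wrong* if its $i$th symbol differs from $\pi(f)_i$. A set $S$ of positions *excludes* a block $B$ if $B\cap F_S=\emptyset$. It *determines* $f$ if it excludes every wrong block or, equivalently, if $\pi$ is constant on $F_S$. We have two observations.

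**(E1)** If $S$ excludes $B$, then so does a nonempty subset of $S$ of size at most $r-1$. Indeed, some $r$ or fewer of the sets $B$ and $F_i$ $(i\in S)$ have empty intersection. One of them is $B$, since every $F_i$ contains $f$.

**(E2)** Every $S$ with $|S|>(1-\delta)n$ determines $f$, since two codewords that agree on $S$ are equal.

The first bound is useful when $D$ is small.

**Lemma 2 (Few Blocks).** $|C|\le(nD+1)^{(r-1)D/\delta}$.

**Proof.** Fix $f$, and let $S$ be a minimal set that determines it. For each wrong block $B$, use (E1) to choose a set $S_B\subseteq S$ of size at most $r-1$ that excludes $B$.

Let $i\in S$. By minimality, some $f'\in F_{S-\{i\}}$ has $\pi(f')\ne\pi(f)$. This $f'$ lies in at least $\delta n$ wrong blocks $B$. None of them is excluded by $S-\{i\}$, so $i\in S_B$ for each of them. Counting the pairs $(i,B)$ with $i\in S_B$ gives
$$\delta n\,|S|\le(r-1)\,nD .$$
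Every codeword is therefore identified by a list of at most $(r-1)D/\delta$ blocks. $\Box$

For large $D$ we adapt the sampling argument that Katz and Trevisan (2000) used for locally decodable codes.

**Lemma 3 (Sampling).**

1. *Put $s=r-1$ and $p=\big(s\ln(4nD)/(\delta n)\big)^{1/s}$. Then $|C|\le2D^{2pn}$.*
2. *If $r=2$ and $\delta<1$, then $|C|\le2D^{t}$, where $t=\big\lceil\log(2nD)/\log\frac1{1-\delta}\big\rceil$.*

**Proof.** Choose one representative in $\Omega$ for each codeword. The representatives determined by a given set $S$ have distinct tuples of blocks on $S$. So if $S$ determines at least half of them, then $|C|\le2D^{|S|}$.

Fix a representative and a wrong block $B$. Take a maximal family of pairwise disjoint sets of size at most $s$ that exclude $B$. By (E1), the complement of their union does not exclude $B$. By (E2), the union has at least $\delta n$ elements. Hence the family has at least $\delta n/s$ members.

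(1) If $p>1$, the claim follows from $|C|\le D^n$. Otherwise, put each position into $S$ independently with probability $p$. The probability that $S$ fails to exclude $B$ is at most
$$\exp(-p^s\delta n/s)=1/(4nD).$$
So the expected fraction of undetermined representatives is at most $1/4$. By Markov's inequality, this fraction exceeds $1/2$ with probability at most $1/2$, and $|S|$ exceeds $2pn$ with probability less than $1/2$. Some $S$ avoids both events.

(2) Now at least $\delta n$ single positions exclude $B$. Let $S$ consist of $t$ independent uniform positions. It fails to exclude $B$ with probability at most $(1-\delta)^t\le1/(2nD)$. Each representative is thus determined with probability at least $1/2$, and some $S$ determines half of them. $\Box$

### 3.3 Symmetric Forms

The next lemma supplies examples. It is the interpolation property used in verifiable secret sharing (Ben-Or, Goldwasser, & Wigderson, 1988), in the setting of the symmetric polynomials of Blundo et al. (1992). We include a proof for completeness.

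Let $S_j$ be the space of symmetric $j$-linear forms on $\mathbb F_q^t$, with $S_0=\mathbb F_q$. Such a form is given by arbitrary values on the multisets of $j$ basis vectors, so $S_j$ has dimension $\binom{t+j-1}{j}$. For $\alpha\in\mathbb F_q$, put $u_\alpha=(1,\alpha,\dots,\alpha^{t-1})$. Any $t$ or fewer of these vectors are linearly independent. Let $\varphi_\alpha:S_j\to S_{j-1}$ substitute $u_\alpha$ for one argument. By symmetry, $\varphi_\alpha\varphi_\beta=\varphi_\beta\varphi_\alpha$.

**Lemma 4 (Interpolation).** *Let $j\ge2$ and $Y\subseteq\mathbb F_q$. Suppose that forms $A_\alpha\in S_{j-1}$ $(\alpha\in Y)$ satisfy $\varphi_\beta A_\alpha=\varphi_\alpha A_\beta$ for all $\alpha\neq\beta$. Then some $T\in S_j$ has $\varphi_\alpha T=A_\alpha$ for all $\alpha\in Y$. If $|Y|\ge t$, then $T$ is unique.*

**Proof.** Suppose first that $|Y|\le t$, and extend $\{u_\alpha:\alpha\in Y\}$ to a basis. The form $A_\alpha$ prescribes $T$ on the multisets that contain $u_\alpha$. By hypothesis, these prescriptions agree where they overlap. Set $T$ to zero on all other multisets. If $|Y|=t$ there are no others, so $T$ is unique.

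If $|Y|>t$, construct $T$ from $t$ elements $\alpha$ of $Y$. For any other $\beta\in Y$ we have $\varphi_\alpha(\varphi_\beta T)=\varphi_\beta A_\alpha=\varphi_\alpha A_\beta$. These $u_\alpha$ form a basis, so $\varphi_\beta T=A_\beta$. $\Box$

## 4. Set Intersection and Encodings

Zhang and Yap intersect sets of values in order to prove consistency. We use consistency to intersect sets of solutions. For an instantiation $P$, let $\mathrm{Sol}(P)$ be the set of solutions that extend it. The next lemma restates the familiar decomposability of globally consistent networks (Montanari, 1974; Jeavons et al., 1998).

**Lemma 5 (Consistency to Sets).** *In a globally consistent network of arity at most $r$, the sets $\mathrm{Sol}(P)$ are $r$-Helly.*

**Proof.** Consider instantiations of which any $r$ or fewer extend to a common solution. They agree on shared variables, so their union is an instantiation. Any scope covered by the union is covered by at most $r$ of them, so its constraint is satisfied. The union is thus consistent and extends to a solution. $\Box$

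For binary networks we will bound a quantity that does not refer to any encoding.

**Definition 3.** Give each variable $y$ a weight $w(y)\ge0$. Two solutions are *adjacent* if the variables on which they differ have total weight less than 1. The *clusters* of the network are the connected components of this relation.

**Lemma 6 (Codes to Clusters).** *An encoding of span $g$ of a code $C$ of distance $\delta$ has at least $|C|$ clusters, for some weights of total at most $g/\delta$.*

**Proof.** Put $w(y)=|\{i:y\in V_i\}|/(\delta n)$. The images of two adjacent solutions differ in fewer than $\delta n$ positions, so they are equal. Hence $\pi$ is constant on each cluster. $\Box$

## 5. Clusters of Tree Convex Networks

We write $H$ for entropy and $I$ for mutual information. In the following lemma, each observer $y$ either reports the outcome $Z$ or reports 0. Every nonzero outcome is widely reported.

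**Lemma 7 (Reports).** *Let $Z$ take values in $\{0,1,\dots,l\}$, and put $p_j=\Pr[Z=j]$. Let finitely many random variables $Z^y$ satisfy $Z^y\in\{0,Z\}$, and let $w(y)\ge0$. Suppose that whenever $Z\ne0$, the $y$ with $Z^y=Z$ have total weight at least 1. Put $J=\sum_yw(y)\,I(Z^y;Z)$.*

1. *If $p_j\le1/2$ for all $j\ne0$, then $H(Z)\le2J$.*
2. *If $p_0\ge1/d$, then $H(Z)\le(1+\log d)J$.*

**Proof.** Let $\eta(p)=p\log(1/p)$ and $G=\sum_{j\ne0}\eta(p_j)$, so that $H(Z)=\eta(p_0)+G$.

The information $I(Z^y;Z)$ is the expected Kullback–Leibler divergence of the conditional law of $Z$, given $Z^y$, from the law of $Z$. This divergence is nonnegative when $Z^y=0$, and it equals $\log(1/p_j)$ when $Z^y=j\ne0$. By hypothesis, $\sum_yw(y)\Pr[Z^y=j]\ge p_j$ for $j\neq0$. Hence $J\ge G$.

It remains to compare $\eta(p_0)$ with $G$. Since $p_j\le1-p_0$ for $j\ne0$, we have $G\ge\eta(1-p_0)$.

Suppose that $p_0\ge1/2$. The function $\eta(u)-\eta(1-u)$ is concave on $[0,1/2]$ and vanishes at both ends. So $\eta(p_0)\le\eta(1-p_0)\le G$, which gives both claims.

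Suppose that $p_0<1/2$. The concave function $\eta(u)$ meets the line $1-u$ at $u=1/2$ and $u=1$. So $\eta(p_0)\le1-p_0$ and $\eta(1-p_0)\ge p_0$. In case 1 we get $G\ge\sum_{j\ne0}p_j=1-p_0\ge\eta(p_0)$. In case 2 we get $\eta(p_0)\le p_0\log d\le G\log d$. $\Box$

**Theorem 2 (Clusters).** *Let a globally consistent binary network of domain size $d$ have $K$ clusters under weights $w$. Put $W=\sum_yw(y)\log|D_y|$.*

1. *If the network is tree convex, then $\log K\le2W$.*
2. *In every case, $\log K\le(1+\log d)\,W$.*

**Proof.** We describe a search that selects one solution from each cluster. We then show that the outcomes of the search can be read from the selected solution.

(*The search*) Order the variables. A *state* consists of

- a variable $x$ and an instantiation $P$ of the variables before $x$;
- a set $A\subseteq D_x$ such that $(P,a)$ is consistent for every $a\in A$;
- a nonempty set $\mathcal K$ of clusters, each containing a solution that extends $P$ and gives $x$ a value in $A$.

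The search starts with the first variable, all its consistent values, and all clusters.

In a given state, fix one such solution for each $Q\in\mathcal K$, and let $a_Q\in A$ be its value at $x$. Choose a value $c\in A$ and a partition of $A-\{c\}$ into parts $A_1,\dots,A_l$ as follows.

- For claim 1, the set $A$ will be a subtree. Let $c$ be a centroid for the distribution of $a_Q$, with $Q$ uniform in $\mathcal K$. The parts are the components of $A-\{c\}$.
- For claim 2, let $c$ be a most frequent value of $a_Q$. There is a single part, $A-\{c\}$.

The *outcome* of $Q$ is 0 if *some* solution in $Q$ extends $(P,c)$. Otherwise it is the index $j$ with $a_Q\in A_j$.

The clusters with outcome $j\ne0$ pass to the state in which $A$ is replaced by $A_j$. Those with outcome 0 pass to the next variable, with the instantiation $(P,c)$ and the set of all values consistent with it. In the tree convex case this set is a nonempty intersection of subtrees, and hence a subtree.

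Each step shrinks $A$ or instantiates a variable. So for each cluster $Q$ the search ends with a solution $f_Q\in Q$. In each state that $Q$ visits, $f_Q$ extends $P$. Moreover, $f_Q(x)=c$ if the outcome is 0, and $f_Q(x)\in A_j$ if the outcome is $j\ne0$.

(*The reports*) Fix a state, take $Q$ uniform in $\mathcal K$, and let $Z$ be its outcome. For a variable $y\ne x$, let $E_y\subseteq D_x$ be the extension set of $f_Q(y)$ under the constraint on $\{x,y\}$. If there is no such constraint, put $E_y=D_x$. Put $E_x=\{f_Q(x)\}$. Every $E_y$ contains $f_Q(x)$.

If $c\in E_y$, define $Z^y=0$. If $c\notin E_y$, then $E_y\cap A$ lies in a single part. For claim 1, this holds because $E_y\cap A$ is a subtree that avoids $c$. Let $Z^y$ be the index of this part. The part contains $f_Q(x)$, so $Z^y=Z$.

Thus $Z^y\in\{0,Z\}$. Given the state, $Z^y$ is a function of $f_Q(y)$ alone.

(*Nonzero outcomes are widely reported*) Suppose that $Z\ne0$, and put $Y=\{y:c\notin E_y\}$. This set contains $x$. It contains no variable of $P$, because $(P,c)$ is consistent.

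Keep the values of $f_Q$ outside $Y$ and give $x$ the value $c$. Since the network is binary, this instantiation is consistent. It therefore extends to a solution $f'$, which extends $(P,c)$ and differs from $f_Q$ only within $Y$. If $Y$ had weight less than 1, then $f'$ would lie in $Q$, and the outcome would have been 0. Hence $Y$ has weight at least 1.

For claim 1, each nonzero outcome has probability at most $1/2$ by Lemma 1. For claim 2, outcome 0 has probability at least $1/d$. Put $\kappa=2$ in the first case and $\kappa=1+\log d$ in the second. Lemma 7 and the data processing inequality give, in every state,
$$H(Z)\le\kappa\sum_yw(y)\,I\big(f_Q(y);Z\big).\tag{1}$$

(*Summing over the search*) Now take $Q$ uniform among all clusters. Let $Z_1,Z_2,\dots$ be its outcomes, padded with zeros to a common length. They determine $f_Q$ and hence $Q$. The earlier outcomes $Z_{<i}$ determine the state at step $i$, and given them, $Q$ is uniform in that state's set $\mathcal K$. By (1) and the chain rule,
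$$\log K=\sum_iH(Z_i\mid Z_{<i})\le\kappa\sum_yw(y)\sum_iI\big(f_Q(y);Z_i\mid Z_{<i}\big)\le\kappa\sum_yw(y)\,H\big(f_Q(y)\big).$$
The last expression is at most $\kappa W$. $\Box$

Equal weights $1/\rho$, together with Theorem 1, give the following form of the first claim.

**Corollary 1.** *Consider a binary, tree convex, strongly path consistent network with $N$ variables and domain size $d$. If fewer than $\rho$ variables may be changed at a time, its solutions fall into at most $d^{2N/\rho}$ connected components.*

**Example 2.** Divide $N$ variables into groups of size $\rho$, and require any two variables in a group to be equal. This network satisfies the hypotheses and has $d^{N/\rho}$ components. So the exponent in Corollary 1 is optimal up to the factor 2.

Lemma 6 turns Theorem 2 into a lower bound on encodings.

**Corollary 2 (Binary Encodings).** *Every globally consistent binary encoding of a code $C$ of distance $\delta$, with span $g$ and domain size $d$, satisfies*
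$$g\log^2d\ge\tfrac\delta2\log|C| .$$
*If the encoding is also tree convex, then $g\log d\ge\frac\delta2\log|C|$.*

The extra logarithm in the second claim of Theorem 2 is almost entirely necessary.

**Example 3.** Let $q$ be a power of 2 with $2t\le q\le4t$, and let $j\in\{2,3\}$. The network $\mathcal R_j$ has a variable $A_\alpha$ with domain $S_{j-1}$ for each $\alpha\in\mathbb F_q$. Its constraints are $\varphi_\beta A_\alpha=\varphi_\alpha A_\beta$.

By Lemma 4, it is globally consistent, its solutions correspond to the elements of $S_j$, and two solutions agree on fewer than $t$ variables. Under the weights $2/q$, every solution is a cluster by itself, and $W=2\log d$.

For $\mathcal R_2$ we have $d=q^t$ and $K=d^{(t+1)/2}$. Thus $\log K=\Omega(\log^2d/\log\log d)$.

**Remark.** The proof of the tree convexity theorem of Zhang and Yap uses only that the extension sets on each variable are 2-Helly. Our bound does not follow from that property. The extension sets of $\mathcal R_3$ have the form $\{A\in S_2:\varphi_\beta A=\lambda\}$. If such sets intersect pairwise, then those with the same $\beta$ coincide, and Lemma 4 with $j=2$ gives a common element. So they are 2-Helly. Yet $\mathcal R_3$ has $d^{(t+2)/3}$ clusters, where a tree convex network could have at most $d^4$.

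## 6. Encodings with Constraints of Higher Arity

### 6.1 Weakly Tight Encodings

**Theorem 3 (Weakly Tight Encodings).** *Let $C$ be a code of length $n$ and distance $\delta$. Suppose it has a globally consistent encoding of span $g$, domain size $d$ and arity at most $r$ that is weakly $m$-tight at level $\ell$. Then*
$$|C|\le d^{\ell}\,(nm^g+1)^{(r-1)m^g/\delta}.$$
*If $g=1$ and $\ell=(m+1)(r-1)+1$, then $|C|\le(nd+1)^{2\ell/\delta}$.*

**Proof.** If the encoding has at most $\ell$ variables, then $|C|\le d^\ell$. Otherwise, fix $\ell$ variables and a consistent instantiation $P$ of them. By weak tightness, every variable takes at most $\min(m,d)$ values on $\mathrm{Sol}(P)$.

For each $i$, partition $\mathrm{Sol}(P)$ according to the values on $V_i$. By Lemma 5, this gives an $(r,D)$-cover of the code $\pi(\mathrm{Sol}(P))$, with $D=\min(m,d)^g$. Apply Lemma 2 and sum over the at most $d^\ell$ choices of $P$. The first bound follows from $D\le m^g$. The second follows from $D\le d$ and $(r-1)D\le\ell$. $\Box$

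### 6.2 Arbitrary Globally Consistent Encodings

The next bound holds whatever the reason for global consistency.

**Theorem 4 (Bounded Arity).** *Let $C$ be a code of length $n$ and distance $\delta$. Suppose it has a globally consistent encoding of span $g$, domain size $d$ and arity at most $r$. With $s=r-1$ and $\Lambda=\log(4nd^g)$, we have*
$$\log|C|\le1+\frac4\delta\,n^{1-1/s}\,\Lambda^{1+1/s}.$$

**Proof.** For each $i$, partition the solutions according to their values on $V_i$. By Lemma 5, this is an $(r,d^g)$-cover of $C$. Apply Lemma 3(1), using $s^{1/s}\le2$ and $\delta^{-1/s}\le1/\delta$. $\Box$

For binary encodings of long Reed–Solomon codes, sampling gives the correct exponent up to a constant factor.

**Proposition 1.** *Let $k=h^2+h$ with $h\ge1$, and let $q\ge k^2$ be a prime power. Let $C$ consist of the evaluations on $\mathbb F_q$ of all polynomials of degree less than $k$. The least domain size $d$ of a globally consistent binary encoding of $C$ of span 1 satisfies*
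$$q^{\sqrt{k/8}}\le d\le q^{2\sqrt k}.$$
*If the encoding must also be tree convex, then $d\ge q^{k/4}$.*

**Proof.** The code has $q^k$ words and distance $\delta=1-(k-1)/q\ge1/2$. The last claim therefore follows from Corollary 2.

For the lower bound, write $d=q^\lambda$. Each symbol takes $q$ values, so $\lambda\ge1$. As in Theorem 4, we have a $(2,d)$-cover. Since $1/(1-\delta)\ge\sqrt q$, the number $t$ in Lemma 3(2) is at most $\lceil6\lambda\rceil\le7\lambda$. Hence $q^k\le2d^{7\lambda}\le q^{8\lambda^2}$.

For the upper bound, use the network $\mathcal R_2$ over this field with $t=2h$. It is globally consistent by Lemma 4 and has domain size $q^{2h}$. Let $e_0,\dots,e_{2h-1}$ be the unit vectors. In the solution given by $T\in S_2$, read at position $\alpha$ the symbol
$$\sum_{b=0}^{h-1}\alpha^{hb}A_\alpha(e_{h+b})=\sum_{a=0}^{2h-1}\sum_{b=0}^{h-1}T(e_a,e_{h+b})\,\alpha^{a+hb}.$$
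This is a polynomial in $\alpha$ of degree less than $k$, and it depends linearly on $T$.

Let $T$ be 1 on the multiset $\{e_a,e_{h+b}\}$ and 0 on all others. If $a<h$, or if $b=h-1$, the resulting polynomial has degree exactly $a+hb$. These degrees include all of $0,\dots,k-1$. So every codeword is obtained. $\Box$

## 7. Making a Parity Network Globally Consistent

We now exhibit a sparse Boolean network to which all the lower bounds apply, and for which the bound on binary encodings is nearly attained.

### 7.1 The Network

Gallager (1963) proved that there is a constant $\delta_0>0$ with the following property. For infinitely many $\nu$, some linear code $C_0\subseteq\mathbb F_2^\nu$ of distance $\delta_0$ is defined by $\nu/2$ parity checks, where each check involves six positions and each position lies in three checks.

Put $n=\nu^2$. The network $\mathcal P_n$ has a Boolean variable for each cell of a $\nu\times\nu$ matrix, and it imposes the checks of $C_0$ on every row and every column. Each constraint has arity six, and each variable lies in at most six constraints.

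The matrices with columns in a subspace $U$ and rows in a subspace $U'$ form the space $U\otimes U'$. So the solution set of $\mathcal P_n$ is $C=C_0\otimes C_0$, and $\log|C|\ge n/4$. A nonzero matrix in $C$ has at least $\delta_0\nu$ nonzero columns, each with at least $\delta_0\nu$ nonzero entries. Hence $C$ has distance $\delta=\delta_0^2$.

Since its domains have two elements, $\mathcal P_n$ is tree convex. It is also weakly 2-tight at every positive level once universal binary constraints are added. Of the hypotheses of Theorem 1, it lacks only the local consistency.

### 7.2 The Encoding

**Theorem 5 (Small Encoding).** *The network $\mathcal P_n$ has a globally consistent binary encoding of span 1 with $n$ variables and domain size $2^{O(\sqrt n\log n)}$.*

The encoding has two kinds of values. Any $\nu$ compatible values of the first kind determine a solution by interpolation. Fewer than $\nu$ of them need not extend to a solution that uses only the first kind. The second kind completes these short instantiations.

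**Proof.** (*Subspaces*) Let $\mu=\lceil\log n\rceil$, and assign distinct elements $\alpha_x\in\mathbb F_{2^\mu}$ to the cells $x$. Let $K_x$ be the kernel of the $\mathbb F_2$-linear map
$$z\mapsto\sum_{a=1}^{\nu}z_a\,\alpha_x^{a-1}$$
from $\mathbb F_2^\nu$ to $\mathbb F_{2^\mu}$. For the cell $x=(i_x,j_x)$, put
$$W_x=K_x^\perp+\mathrm{span}(e_{i_x},e_{j_x}),$$
where the $e_i$ are the unit vectors. Then $\dim W_x\le\mu+2$.

A nonzero polynomial of degree less than $\nu$ has fewer than $\nu$ roots. So any $\nu$ of the kernels intersect in $\{0\}$, and any $\nu$ of the spaces $W_x$ span $\mathbb F_2^\nu$.

(*Values*) The *cross* of a matrix $M$ at $x$ is the pair of maps $u\mapsto u^{\mathsf T}M$ and $v\mapsto Mv$ on $W_x$. It determines the entry $M[x]$. There are at most $2^{2\nu(\mu+2)}$ crosses at $x$.

Next, form a list $L\subseteq C$. For every instantiation of fewer than $\nu$ cells that extends to a member of $C$, put one such member in $L$. Then $|L|\le(2n+1)^\nu$.

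The encoding has one variable for each cell $x$. Its domain is the disjoint union of $L$ and the set of crosses at $x$ of members of $C$. This has the stated size. The symbol read at $x$, from either $M\in L$ or the cross of $M$, is $M[x]$.

(*Constraints*) Values at two distinct cells are compatible in the following cases.

- Two crosses are compatible if they are crosses of a common member of $C$.
- Two members of $L$ are compatible if they are equal.
- A cross at $x$ and a member $M$ of $L$ are compatible if the symbol of the cross is $M[x]$.

Consider a consistent instantiation of a set $Y$ of cells. We extend it to a solution whose symbols form a member of $C$.

*Case 1: some value is a member $M$ of $L$.* Give the value $M$ to all remaining cells. All constraints hold, and the symbols form $M$.

In the other cases, each $x\in Y$ holds the cross of some $M_x\in C$. Compatibility implies
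$$u^{\mathsf T}M_x\,v=u^{\mathsf T}M_y\,v\qquad\text{for all }x,y\in Y,\ u\in W_x,\ v\in W_y.\tag{2}$$

*Case 2: all values are crosses and $|Y|\ge\nu$.* Choose a basis $b_1,\dots,b_\nu$ of $\mathbb F_2^\nu$ with $b_i\in W_{x_i}$ for some $x_i\in Y$. Define $M$ by $b_i^{\mathsf T}M=b_i^{\mathsf T}M_{x_i}$ for all $i$.

Let $y\in Y$ and $v\in W_y$. By (2), $b_i^{\mathsf T}Mv=b_i^{\mathsf T}M_yv$ for all $i$, so $Mv=M_yv$. In particular, $Mb_i=M_{x_i}b_i$. For $u\in W_y$, (2) now gives
$$u^{\mathsf T}Mb_i=u^{\mathsf T}M_{x_i}b_i=u^{\mathsf T}M_yb_i\qquad\text{for all }i,$$
so $u^{\mathsf T}M=u^{\mathsf T}M_y$. Thus $M$ has the given cross at every cell of $Y$.

The vectors $b_i^{\mathsf T}M=b_i^{\mathsf T}M_{x_i}$ lie in $C_0$ and span the row space of $M$. The vectors $Mb_i=M_{x_i}b_i$ lie in $C_0$ and span its column space. Hence $M\in C$, and its crosses form the required solution.

*Case 3: all values are crosses and $|Y|<\nu$.* By (2), we can define a $Y\times Y$ matrix $B$ by
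$$B[x,y]=M_x[i_x,j_y]=M_y[i_x,j_y].$$
Let $U$ and $U'$ be the images of $C_0$ under the maps $z\mapsto(z_{i_x})_{x\in Y}$ and $z\mapsto(z_{j_y})_{y\in Y}$, respectively. The first expression for $B$ shows that its rows lie in $U'$. The second shows that its columns lie in $U$. So $B\in U\otimes U'$.

A tensor product of surjective linear maps is surjective. Hence some $M\in C$ has $M[i_x,j_y]=B[x,y]$ for all $x,y\in Y$. Taking $y=x$ shows that $M$ agrees with all the symbols on $Y$. Since $|Y|<\nu$, some member of $L$ agrees with them too. Give that value to all remaining cells.

This proves global consistency. Applying Cases 1 and 2 to a complete solution shows that its symbols form a member of $C$. Every member of $C$ arises from its own crosses. $\Box$

### 7.3 Convexity and Tightness Compared with Global Consistency

**Theorem 6.** *There is a constant $c>0$ such that, for every network $\mathcal P_n$ and every globally consistent encoding of it with span $g$ and domain size $d$, the following hold.*

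1. *If the encoding is binary and tree convex, then $g\log d\ge cn$.*
2. *If it has span 1 and arity at most $r$, and is weakly $m$-tight at level $\ell=(m+1)(r-1)+1$, then $\ell\log(nd+1)\ge cn$.*
3. *If it is binary, then $g\log^2d\ge cn$.*
4. *If it has arity at most $r$, then $g\log d\ge c\,n^{1/r}-\log(4n)$.*

*On the other hand, some globally consistent binary encoding has $g=1$ and $\log d=O(\sqrt n\log n)$.*

**Proof.** Take $c=\delta/32$, and recall that $\log|C|\ge n/4$. Claims 1 and 3 follow from Corollary 2, and claim 2 from Theorem 3.

Since $n\ge36$, we have $\log|C|-1\ge n/8$. With $s=r-1$, Theorem 4 then gives $\Lambda^{r/s}\ge c\,n^{1/s}$. As $c\le1$, it follows that $\Lambda\ge c\,n^{1/r}$, which is claim 4. The last statement is Theorem 5. $\Box$

By Theorem 1, the encodings in the first two rows of the table in Section 1 are globally consistent, so Theorem 6 gives all four lower bounds in that table. The upper bound $n$ in those two rows comes from a single variable whose values are the solutions.

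**Remark.** A subset of a code is a code of at least the same distance. So, for fixed $\varepsilon>0$ and large $n$, the lower bounds hold with a smaller constant even if the encoding represents only $2^{\varepsilon n}$ of the solutions.

**Remark.** The bounds do not apply when only one variable order must be backtrack-free, as with dually adaptive consistency (Zhang & Yap, 2006). Start with Boolean variables for the coefficients of a basis of $C$, and compute each cell from them by a chain of exclusive-or constraints. In this order, each variable has at most one constraint with earlier variables, and that constraint can always be satisfied. The resulting encoding is Boolean and has polynomial size.

## 8. Conclusion

We have measured how far the tree convexity and weak tightness theorems can be extended by reformulating a network. On the networks $\mathcal P_n$, with each variable read from one new variable, binary tree convex encodings and weakly tight encodings at a fixed level both need domain size $2^{\Theta(n)}$. Binary global consistency itself needs a domain size between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$. Better sufficient conditions could therefore save a great deal, but none can yield domains of polynomial size at any fixed arity.

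Three questions remain open. The first is whether the exponent $n^{1/r}$ can be improved for $r\ge3$. It is also the only bound we have for tree convex encodings of these arities. The second is whether the factor 2 in Corollary 1 can be removed. The third is whether every Boolean network of bounded arity and degree has a globally consistent binary encoding of span 1 with domain size $2^{o(n)}$. Our construction relies on the product structure of $\mathcal P_n$.
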